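# The Best Worst-Case Constant of Two-Point Forward-Backward Methods for Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+g$, where $f$ and $g$ are convex and $\nabla f$ is $L$-Lipschitz. After $N$ forward-backward steps, FISTA guarantees an error of about $2LR^2/N^2$, where $R$ is the initial distance to a solution. We ask how far the constant 2 can be lowered by deterministic methods that access the problem only through such steps, in unrestricted dimension. Suppose that the gradient may be evaluated at one point and the step taken from another, with stepsizes at most $\tau/L$, where $0<\tau\le2$. We prove that the best asymptotic constant is then exactly $4/(\tau(4-\tau))$. For the standard stepsize $1/L$ it equals $4/3$ and is attained by an explicit method. If the two points must coincide, as in FISTA, the best constant for stepsizes at most $1/L$ lies between $64/45\approx1.42$ and $95/63\approx1.51$. Thus FISTA can be improved without changing its step, and a second extrapolation point gives a strictly larger improvement.

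**Key words.** FISTA, forward-backward splitting, inertial methods, lower complexity bounds, global rate of convergence

**AMS subject classifications.** 90C25, 90C60, 68Q25

## 1. Introduction

Many regularized inverse problems take the form

$$\text{(P)}\qquad \min\{F(x)\equiv f(x)+g(x):x\in\mathbb R^n\},$$

where $f$ is a convex data term with $L$-Lipschitz gradient and $g$ is a convex regularizer. The basic operation for solving (P) is the forward-backward step

$$p_L(y)=\operatorname{prox}_{g/L}\big(y-\tfrac1L\nabla f(y)\big).$$

This paper examines how much accuracy can be obtained from $N$ steps of this kind.

### 1.1. Background

Beck and Teboulle [1], extending Nesterov's method [12], considered schemes of the form

$$x_k=p_L(y_k).\tag{1.1}$$

Their choice of $y_k$ defines FISTA, for which

$$F(x_N)-F_*\le\frac{2LR^2}{(N+1)^2}\tag{1.2}$$

whenever some minimizer lies within distance $R$ of $x_0$. The order $1/N^2$ is optimal [11]. The constant 2 is also real: for the variant with momentum $(k-1)/(k+2)$, a one-dimensional example in [15] has error $2LR^2/(N^2+5N+2)$. This leaves the question of whether a different choice of $y_k$ can do better.

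The same question arises for the more general step

$$x_k=\operatorname{prox}_{\eta_kg}\big(w_k-\eta_k\nabla f(y_k)\big),\tag{1.3}$$

which is used in inertial forward-backward methods [9]. It involves two extrapolated points but costs the same as (1.1).

### 1.2. Contribution

We consider deterministic methods that learn about (P) only through steps (1.3), and we take the worst case over all dimensions (see section 2.2). By the *constant* of a class of methods we mean the best coefficient of $LR^2/N^2$ as $N\to\infty$. Our results are as follows.

| Class | Stepsizes | Lower bound | Upper bound |
|---|---|---|---|
| one point, $w_k=y_k$ | $\eta_k\le1/L$ | $64/45$ | $95/63$ |
| two points | $\eta_k\le1/L$ | $4/3$ | $4/3$ |
| two points | $\eta_k\le\tau/L$, $0<\tau\le2$ | $\frac4{\tau(4-\tau)}$ | $\frac4{\tau(4-\tau)}$ |

The two-point problem is therefore solved to leading order. We do not determine the one-point constant exactly, but our bounds separate it from both $4/3$ and $2$. The lower bounds concern the general model (P), and we make no such claim for the special case of $l_1$-regularized least squares.

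All the upper bounds come from one algorithm, which stores a fixed number of vectors. Its main feature is that $f$ and $g$ carry *different weights* until the last iteration.

### 1.3. Earlier improvements of FISTA

When $g\equiv0$, the optimized gradient method [4, 7] has constant 1, which Drori [3] proved optimal. Jang, Das Gupta, and Ryu [6] obtained the same constant for (P) with OptISTA, together with an exactly matching lower bound. OptISTA has the form (1.3), but its stepsizes reach order $N/L$. The proximal optimized gradient method of [15] uses stepsizes approaching $3/L$, and Bok and Altschuler [2] proved that it is within a factor of about 1.3 of optimal. These results do not decide what is possible with ordinary stepsizes.

Kim and Fessler [8] studied methods (1.1) with fixed coefficients. They left the optimal choice open and conjectured that FISTA solves a relaxation of that design problem. Our one-point lower bound applies to their class, and section 5 confirms their conjecture. Our one-point algorithm lies outside their class, since it reuses the gradients $\nabla f(y_k)$ computed within each step.

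The lower bounds build on the resisting oracle of [11] and on smoothed maxima of affine functions, as in [5, 3]. Here the hard function is divided between $f$ and $g$, and in the one-point case the division adapts to the queries. The upper bounds borrow the quantity $f(y)-\|\nabla f(y)\|^2/(2L)$ from analyses of the optimized gradient method [7, 13].

### 1.4. Outline

Section 2 describes the model and two auxiliary facts. Section 3 proves the lower bounds, and section 4 presents and analyzes the algorithm. Section 5 gives an example showing that the key inequality of [1] cannot by itself yield an improvement.

*Notation.* Norms are Euclidean, and $\operatorname{prox}_h(v)=\operatorname{argmin}_u\{h(u)+\frac12\|u-v\|^2\}$. The value of this minimum is the Moreau envelope $\operatorname{env}h(v)$.

## 2. The framework of the analysis

### 2.1. The problem class

We assume throughout that

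- $g:\mathbb R^n\to\mathbb R$ is convex;
- $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz;
- $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and $F_*=F(x^*)$.

### 2.2. One-point and two-point methods

A *two-point method* with stepsize limit $\tau$ is given $x_0,L,R,N$. At iteration $k=1,\dots,N$ it selects $y_k,w_k\in\mathbb R^n$ and $\eta_k\in(0,\tau/L]$, and it receives

$$f(y_k),\qquad\nabla f(y_k),\qquad x_k\text{ defined by (1.3)},\qquad g(x_k).$$

It then outputs a point $\hat x$. All its choices are arbitrary deterministic functions of the information received, and it has no other access to $f$ or $g$. A *one-point method* is one that always takes $w_k=y_k$.

For $i=1,2$ we define

$$\mathcal E_i(N,\tau)=\inf_{i\text{-point methods}}\ \sup_{n,f,g}\ \frac{F(\hat x)-F_*}{LR^2}.$$

By scaling, this does not depend on $L$ or $R$. In all proofs we take $L=1$.

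### 2.3. Two basic facts

Recall from [10] that if $h:\mathbb R^n\to\mathbb R$ is convex, then $\operatorname{env}h$ is convex and has the 1-Lipschitz gradient $v-\operatorname{prox}_h(v)$. The first fact will serve the lower bounds.

**Lemma 2.1.** *Let $h$ be a maximum of finitely many affine functions, and let $u=\operatorname{prox}_{\eta h}(v)$. Then $(v-u)/\eta$ is a convex combination of their slopes. If $\bar h\ge h$ is convex and $\bar h(u)=h(u)$, then $\operatorname{prox}_{\eta\bar h}(v)=u$.*

*Proof.* Both claims follow from $(v-u)/\eta\in\partial h(u)\subseteq\partial\bar h(u)$. ∎

The second fact will serve the upper bounds. Define

$$\tilde f(u)=\sup_v\{f(u+v)-\tfrac12\|v\|^2\}.$$

This extended-valued function is convex, and

$$f(x)\le\tilde f(u)+\tfrac12\|x-u\|^2\quad\text{for all }x,u.\tag{2.1}$$

**Lemma 2.2.** *Let $L=1$, $d=\nabla f(y)$, and $\bar u=y-d$. Then $\tilde f(\bar u)=f(y)-\frac12\|d\|^2$ and $d\in\partial\tilde f(\bar u)$.*

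*Proof.* The descent lemma can be written as $f(x)\le f(y)-\frac12\|d\|^2+\frac12\|x-\bar u\|^2$. Hence $\tilde f(\bar u)\le f(y)-\frac12\|d\|^2$. On the other hand, for every $u$,

$$\tilde f(u)\ge f(u+d)-\tfrac12\|d\|^2\ge f(y)-\tfrac12\|d\|^2+\langle d,u-\bar u\rangle.\qquad∎$$

## 3. Lower bounds on the global rate

We first reduce the construction of a hard problem to two inequalities in the plane. We then verify them for each class of methods.

### 3.1. A resisting oracle

Take $x_0=0$, $R^2=N+2$, and $n\ge3N+3$, and fix a unit vector $e_0$. After the $k$th query, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $y_1,w_1,\dots,y_k,w_k$. After the output, choose a unit vector $e_{N+1}$ orthogonal to $e_0,\dots,e_N$, to all queries, and to $\hat x$.

Fix constants $\sigma_f,\Delta>0$ and $\sigma_g,r\ge0$, with $r=0$ if $\sigma_g=0$. Put $\sigma=\sigma_f+\sigma_g$. Given $\varepsilon\in(0,1)$ and a small $h_1>0$, define

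$$h_{k+1}=h_k-\frac{\Delta+2\varepsilon}{\sigma}h_k^2.\tag{3.1}$$

A *rule* selects at each stage $k=1,\dots,N+1$, once $e_k$ is known,

$$d_k=d_k^-e_{k-1}+d_k^+e_k,\qquad s_k=s_k^-e_{k-1}+s_k^+e_k,\qquad o_k\ge0,\qquad P_k\in[0,\Delta-r].$$

The tuple $(d_k^\pm,s_k^\pm,o_k)$ must come from a fixed finite list and satisfy

$$d_k^-+d_k^+=\sigma_f,\qquad s_k^-+s_k^+=\sigma_g.$$

Set $Q_k=\Delta-P_k$. The vectors $d_k,s_k$ will give the slopes of the $k$th affine pieces used to build $f$ and $g$. The numbers $P_k,Q_k$ will measure how much lower the next pieces lie. With $d_0^+=s_0^+=0$, let

$$\mathcal D_k=\operatorname{conv}\{0,d_{k-1}^+e_{k-1},d_k\},\qquad\mathcal S_k=\operatorname{conv}\{0,s_{k-1}^+e_{k-1},s_k\}.$$

The rule is *admissible* for a class of methods if the following holds against every method in the class. First, $d_{N+1}+s_{N+1}=\sigma e_{N+1}$. Second, for all $k\le N$, $\bar d\in\mathcal D_k$, and $\bar s\in\mathcal S_k$,

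$$\langle d'-d_k,\ y_k/h_k-\bar d\rangle\le P_k,\tag{3.2}$$

$$\langle s'-s_k,\ w_k/h_k-\tau(\bar d+\bar s)\rangle+o_k-o'\le Q_k,\tag{3.3}$$

both for $(d',s',o')=(d_{k+1},s_{k+1},o_{k+1})$ and for $(d',s',o')=(0,0,r)$.

**Lemma 3.1.** *Suppose that a rule is admissible for $i$-point methods with stepsize limit $\tau$, for all $N$, all $\varepsilon\in(0,1)$, and all small $h_1$. Then*

$$\liminf_{N\to\infty}N^2\mathcal E_i(N,\tau)\ge\sigma^2/\Delta.$$

*Proof.* The constants in $O(\cdot)$ below depend only on $\tau$ and on the constants and the finite list of the rule.

*Construction.* Put $\delta_0=\delta_1=0$ and

$$\delta_{k+1}=\sigma_f(h_k-h_{k+1})-(P_k+\varepsilon)h_k^2,\qquad\lambda_k=\sum_{j\le k}\delta_je_j.$$

Thus $\delta_k=O(h_k^2)$. Let

$$x^*=-\sum_{j=0}^{N+1}e_j,\qquad u^*=x^*-\lambda_{N+1},$$

and define the affine functions

$$\alpha_k(u)=\langle h_kd_k+\lambda_k,\ u-u^*\rangle,\qquad\beta_k(x)=\langle h_ks_k-\lambda_k,\ x-x^*\rangle-o_kh_k^2.$$

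Their slopes lie in $\operatorname{span}\{e_0,\dots,e_k\}$, so both functions are determined at stage $k$. We add a final pair by setting $d_{N+2}=s_{N+2}=0$, $o_{N+2}=0$, and $\lambda_{N+2}=\lambda_{N+1}$.

The $k$th query is answered using

$$f_k=\operatorname{env}\Big(\max_{j\le k}\alpha_j\Big),\qquad g_k=\max_{j\le k}\beta_j.$$

The hard problem is $f=f_{N+2}$, $g=g_{N+2}$.

*Consistency.* Let $u_k=y_k-\nabla f_k(y_k)$. By Lemma 2.1, all the answers are correct for $(f,g)$ provided that

$$\alpha_j(u_k)\le\alpha_k(u_k),\qquad\beta_j(x_k)\le\beta_k(x_k)\qquad(k\le N,\ j>k).\tag{3.4}$$

We first compare the constant terms. For $k\le N+1$,

$$\alpha_k(0)=\sigma_fh_k+\sum_{j\le k}\delta_j(1+\delta_j)+O(h_k^3),\qquad\ell_k:=\beta_k(0)+o_kh_k^2=\sigma_gh_k-\sum_{j\le k}\delta_j.$$

Hence, for $k\le N$,

$$\alpha_k(0)-\alpha_{k+1}(0)=(P_k+\varepsilon)h_k^2+O(h_k^3),\qquad\ell_k-\ell_{k+1}=(Q_k+\varepsilon)h_k^2.$$

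With $\ell_{N+2}=\beta_{N+2}(0)$, the two differences at $k=N+1$ are $\sigma_fh_{N+1}+O(h_{N+1}^3)$ and $\sigma_gh_{N+1}$. For small $h_1$, the numbers $\alpha_k(0)$ therefore decrease, and $\ell_k-\ell_{k+1}\ge rh_k^2$ for all $k\le N+1$.

Fix $k\le N$ and $j>k$. Let $(d',s',o')$ be $(d_{k+1},s_{k+1},o_{k+1})$ if $j=k+1$, and $(0,0,r)$ otherwise. The preceding estimates give

$$\begin{aligned}\alpha_j(0)-\alpha_k(0)&\le-(P_k+\varepsilon)h_k^2+O(h_k^3),\\ \beta_j(0)-\beta_k(0)&\le(o_k-o'-Q_k-\varepsilon)h_k^2+O(h_k^3).\end{aligned}\tag{3.5}$$

We next compare the linear terms. The points $u_k$ and $x_k$ are orthogonal to every $e_l$ with $l>k$. They are thus orthogonal to $\lambda_j-\lambda_k$, and also to $d_j$ and $s_j$ when $j\ge k+2$.

Consider the projections of the slopes onto $\operatorname{span}\{e_{k-1},e_k\}$. The slopes of $\alpha_1,\dots,\alpha_{k-2}$ project to zero. Up to $O(h_k^2)$, those of $\alpha_{k-1}$ and $\alpha_k$ project to $h_kd_{k-1}^+e_{k-1}$ and $h_kd_k$. The same holds for the $\beta$'s with $s$ in place of $d$. By Lemma 2.1, in these two coordinates,

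$$u_k=y_k-h_k\bar d_1+O(h_k^2),\qquad x_k=w_k-\tau h_k(\bar d_2+\bar s)+O(h_k^2)$$

for some $\bar d_1,\bar d_2\in\mathcal D_k$ and $\bar s\in\mathcal S_k$. The factor $\eta_k/\tau\le1$ has been absorbed, since both sets are convex and contain the origin.

Since $d'\perp y_k$ and $s'\perp w_k$, the products $\langle d',u_k\rangle$ and $\langle s',x_k\rangle$ are $O(h_k)$. Replacing their coefficient $h_{k+1}$ by $h_k$ therefore costs $O(h_k^3)$. Now (3.2) and (3.3) yield

$$\begin{aligned}\langle h_jd_j-h_kd_k,u_k\rangle&\le P_kh_k^2+O(h_k^3),\\ \langle h_js_j-h_ks_k,x_k\rangle&\le(Q_k+o'-o_k)h_k^2+O(h_k^3).\end{aligned}$$

Adding (3.5), we find that both $\alpha_j(u_k)-\alpha_k(u_k)$ and $\beta_j(x_k)-\beta_k(x_k)$ are at most $-\varepsilon h_k^2+O(h_k^3)$. Thus (3.4) holds once $h_1$ is small enough, independently of $N$ and of the method.

*The error.* Write $\lambda=\lambda_{N+1}$ and $h=h_{N+1}$. All the $\alpha_j$ vanish at $u^*$, and the last has slope $\lambda=x^*-u^*$. Hence $\nabla f(x^*)=\lambda$ and $f(x^*)=\frac12\|\lambda\|^2$. Similarly, $g(x^*)=\beta_{N+2}(x^*)=0$ and $-\lambda\in\partial g(x^*)$. So $x^*$ is a minimizer, and $\|x^*\|=R$.

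The envelope of the single piece $\alpha_{N+1}$ gives

$$f(\hat x)\ge\langle hd_{N+1}+\lambda,\hat x-x^*\rangle+\tfrac12\|\lambda\|^2-\tfrac12h^2\|d_{N+1}\|^2.$$

Adding $g(\hat x)\ge\beta_{N+1}(\hat x)$, we obtain

$$F(\hat x)-F_*\ge\sigma h\langle e_{N+1},\hat x-x^*\rangle-O(h^2)=\sigma h-O(h^2).$$

By (3.1), $h_k\to0$ and $1/h_{k+1}-1/h_k\to(\Delta+2\varepsilon)/\sigma$. Therefore $Nh_{N+1}\to\sigma/(\Delta+2\varepsilon)$. Divide by $R^2=N+2$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### 3.2. Two-point methods

Here the same choice works at every stage.

**Theorem 3.2.** *For $0<\tau\le2$,*

$$\liminf_{N\to\infty}N^2\mathcal E_2(N,\tau)\ge\frac4{\tau(4-\tau)}.$$

*Proof.* Take

$$d_k=\tau e_k,\qquad s_k=(2-\tau)e_k,\qquad o_k=r=0,\qquad P_k=\tau^2,\qquad Q_k=2\tau(2-\tau).$$

The vectors $d',s'$ contribute nothing to (3.2) and (3.3), and $e_k\perp y_k,w_k$. The two left-hand sides are therefore

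$$\tau\langle e_k,\bar d\rangle\le\tau^2\qquad\text{and}\qquad\tau(2-\tau)\langle e_k,\bar d+\bar s\rangle\le2\tau(2-\tau).$$

Apply Lemma 3.1 with $\sigma=2$ and $\Delta=\tau(4-\tau)$. ∎

### 3.3. One-point methods

When $w_k=y_k$, we can give $d_k$ and $s_k$ opposite components along $e_{k-1}$. The query then cancels from the sum of (3.2) and (3.3). This suffices for moderate extrapolations, and two further cases handle the remaining ones.

**Theorem 3.3.** $\displaystyle\liminf_{N\to\infty}N^2\mathcal E_1(N,1)\ge\frac{64}{45}$.

*Proof.* Take $\sigma_f=3$, $\sigma_g=5$, $\Delta=45$, and $r=8$. Write vectors in the coordinates $(e_{k-1},e_k)$, the only ones that contribute to (3.2) and (3.3). In these coordinates $y_k/h_k=(-\kappa,0)$ for some $\kappa\in\mathbb R$. The rule is as follows.

| Case | $d_k$ | $s_k$ | $o_k$ | $P_k$ | $Q_k$ |
|---|---|---|---|---|---|
| $\kappa<0$ | $(0,3)$ | $(1,4)$ | $0$ | $21$ | $24$ |
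| $0\le\kappa\le21$ | $(-1,4)$ | $(1,4)$ | $0$ | $21-\kappa$ | $24+\kappa$ |
| $\kappa>21$ | $(-1,4)$ | $(0,5)$ | $8$ | $0$ | $45$ |

At stage $N+1$ we use the middle row with $\kappa=0$, so that $d_{N+1}+s_{N+1}=8e_{N+1}$.

Whichever row is used at stage $k+1$, we have

$$d'\in\{(0,0),(0,-1)\},\qquad(s',o')\in\{((0,1),0),\ ((0,0),8)\}.$$

Moreover,

$$\mathcal D_k\subseteq\operatorname{conv}\{0,(4,0),d_k\},\qquad\mathcal S_k\subseteq\operatorname{conv}\{0,(5,0),s_k\},$$

so it suffices to check these vertices.

Consider (3.2). If $\kappa<0$, then $d_k-d'$ is $(0,3)$ or $(0,4)$, and the left-hand side is at most $12\le P_k$. If $\kappa\ge0$, then $d_k-d'$ is $(-1,4)$ or $(-1,5)$, and the left-hand side is at most $21-\kappa\le P_k$.

Consider (3.3). If $\kappa\le21$, the two possible left-hand sides satisfy

$$\kappa+\langle(1,3),\bar d+\bar s\rangle\le\kappa+11+13,\qquad\kappa+\langle(1,4),\bar d+\bar s\rangle-8\le\kappa+15+17-8.$$

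Both bounds equal $\kappa+24\le Q_k$. If $\kappa>21$, they satisfy

$$\langle(0,4),\bar d+\bar s\rangle+8\le44,\qquad\langle(0,5),\bar d+\bar s\rangle\le45=Q_k.$$

The rule is admissible, and Lemma 3.1 gives the bound $8^2/45$. ∎

## 4. SWFB: A split-weight forward-backward method

The algorithm assigns cumulative weights $A_k$ to $f$ and $B_k$ to $g$, with $A_0=B_0=0$. It also uses averaging parameters $\rho_k\in[0,1]$. Put

$$a_k=A_k-A_{k-1},\qquad b_k=B_k-B_{k-1},\qquad D_k=B_k-A_k,\qquad C_k=(1-\rho_k)A_{k-1}.$$

For $k\ge1$ we require

$$a_k>0,\qquad b_k\ge0,\qquad B_k>0,\qquad D_k^2<A_k.\tag{4.1}$$

We state the method for $L=1$. In general it is applied to $f/L$ and $g/L$, which gives the stepsize $\tau/L$.

> **SWFB with constant stepsize**
>
> **Input:** $\tau>0$ and parameters $A_k,B_k,\rho_k$.
>
> **Step 0.** Set $u_0=\zeta_0=x_0$ and $\lambda_0=0$.
>
> **Step k.** $(1\le k\le N)$ With $z=\zeta_{k-1}-D_{k-1}\lambda_{k-1}$, compute
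>
> $$\begin{aligned}y_k&=\frac{C_k(u_{k-1}+\lambda_{k-1})+a_kz}{C_k+a_k},\qquad w_k=\frac{B_{k-1}x_{k-1}+b_kz}{B_k},\\ d_k&=\nabla f(y_k),\qquad x_k=\operatorname{prox}_{\tau g}(w_k-\tau d_k),\qquad s_k=\frac{w_k-x_k}{\tau}-d_k,\\ u_k&=\frac{\rho_kA_{k-1}u_{k-1}+(C_k+a_k)(y_k-d_k)}{A_k},\\ \zeta_k&=\zeta_{k-1}-a_kd_k-b_ks_k,\qquad\lambda_k=\frac{B_kx_k-A_ku_k-D_k\zeta_k}{A_k-D_k^2}.\end{aligned}$$

Transferring a linear function $\langle\lambda,\cdot\rangle$ from $f$ to $g$ changes neither $F$ nor the step (1.3). It does change a sum in which $f$ and $g$ have different weights. We therefore use an energy that depends on $\lambda$:

$$\begin{aligned}E_k(\lambda)={}&A_k\big[\tilde f(u_k)-f(x^*)-\langle\lambda,u_k-x^*\rangle-\tfrac12\|\lambda\|^2\big]\\&+B_k\big[g(x_k)-g(x^*)+\langle\lambda,x_k-x^*\rangle\big]+\tfrac12\|\zeta_k-D_k\lambda-x^*\|^2.\end{aligned}$$

Terms multiplied by $A_0$ or $B_0$ are omitted. For $k\ge1$, the value $\tilde f(u_k)$ is finite by Lemma 2.2 and convexity. The function $E_k$ is quadratic, with Hessian $-(A_k-D_k^2)I$ and gradient

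$$\nabla E_k(\lambda)=B_kx_k-A_k(u_k+\lambda)-D_k(\zeta_k-D_k\lambda).\tag{4.2}$$

In particular, $\nabla E_k(\lambda_k)=0$ for all $k\ge0$. The next lemma gives the recursion on which all our upper bounds rest.

**Lemma 4.1.** *Suppose that for $k=1,\dots,N$ the conditions (4.1) hold, that $H_k:=A_k-\rho_k^2A_{k-1}-\tau B_k/2>0$, and that*

$$\Theta_k:=\frac{D_{k-1}^2}{A_{k-1}}+\frac{b_k^2}{2\tau B_k}+\frac{(b_k/2-D_k+\rho_kD_{k-1})^2}{H_k}\le1,\tag{4.3}$$

*where the first term is zero for $k=1$. Then $E_k(\lambda_k)\le E_{k-1}(\lambda_{k-1})$. If also $D_N=0$, then*

$$F(x_N)-F_*\le\frac{L\|x_0-x^*\|^2}{2A_N}.\tag{4.4}$$

*Proof.* Drop the index $k$ from $a_k,b_k,C_k,\rho_k$, and put

$$\lambda=\lambda_{k-1},\quad\xi=u_{k-1}+\lambda,\quad p=d_k-\lambda,\quad q=s_k+\lambda,\quad G=p+q,\quad m=ap+bq.$$

Then $x_k=w_k-\tau G$ and $\zeta_k-D_k\lambda=z-m$. For this fixed $\lambda$, denote the two brackets in $E_k(\lambda)$ by $\Phi(u_k)$ and $\Psi(x_k)$.

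Let $\bar u=y_k-d_k$. Lemma 2.2 and the convexity of $f$ give

$$\Phi(\bar u)\le\langle p,y_k-x^*\rangle-\tfrac12\|p\|^2,\qquad\Phi(\bar u)-\Phi(u_{k-1})\le\langle p,y_k-\xi\rangle-\|p\|^2.$$

Multiply these by $a$ and $C$, respectively, and add. By the convexity of $\Phi$ and the definitions of $u_k$ and $y_k$,

$$A_k\Phi(u_k)-A_{k-1}\Phi(u_{k-1})\le a\langle p,z-x^*\rangle-(C+a/2)\|p\|^2.$$

Since $q\in\partial\Psi(x_k)$ and $\Psi(x^*)=0$, we likewise have

$$\begin{aligned}B_k\Psi(x_k)-B_{k-1}\Psi(x_{k-1})&\le\langle q,B_kx_k-B_{k-1}x_{k-1}-bx^*\rangle\\&=b\langle q,z-x^*\rangle-\tau B_k\langle q,G\rangle.\end{aligned}$$

Adding the change in the last term of the energy yields

$$E_k(\lambda)-E_{k-1}(\lambda)\le-(C+a/2)\|p\|^2-\tau B_k\langle q,G\rangle+\tfrac12\|m\|^2.\tag{4.5}$$

We now account for the change $\delta=\lambda_k-\lambda$. The updates give

$$A_k(u_k+\lambda)=A_{k-1}\xi+az-(C+a)p,\qquad B_kx_k=B_{k-1}x_{k-1}+bz-\tau B_kG,$$

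and the identity $\nabla E_{k-1}(\lambda)=0$ reads

$$B_{k-1}x_{k-1}=A_{k-1}\xi+D_{k-1}z.\tag{4.6}$$

Substituting these into (4.2), we get $\nabla E_k(\lambda)=(C+a)p-\tau B_kG+D_km$. Expanding the quadratic $E_k$ about $\lambda$ and using (4.5), we obtain

$$\begin{aligned}2\big[E_k(\lambda_k)-E_{k-1}(\lambda)\big]\le{}&\|m+D_k\delta\|^2-(2C+a)\|p\|^2+2(C+a)\langle p,\delta\rangle\\&-A_k\|\delta\|^2-2\tau B_k\langle q+\delta,G\rangle.\end{aligned}$$

Put $v=p-\delta$. Then $q+\delta=G-v$ and $m+D_k\delta=D_{k-1}p+bG-D_kv$. With $r_1=p-\rho v$ and $r_2=G-v/2$, the right-hand side equals

$$\big\|D_{k-1}r_1+br_2+(b/2-D_k+\rho D_{k-1})v\big\|^2-\big(A_{k-1}\|r_1\|^2+2\tau B_k\|r_2\|^2+H_k\|v\|^2\big).$$

This is nonpositive by the Cauchy–Schwarz inequality and (4.3).

Finally, if $D_N=0$, then $\lambda_N=x_N-u_N$. By (2.1), $E_N(\lambda_N)\ge A_N(F(x_N)-F_*)$. Since $E_0=\frac12\|x_0-x^*\|^2$, the bound (4.4) follows. ∎

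It remains to choose the weights. We begin with the standard stepsize.

**Theorem 4.2.** *Let $\tau=1$, $\rho_k=0$, and*

$$A_k=\frac{k(3k+1)}8\quad(k\le N),\qquad B_k=\frac{3k(k+1)}8\quad(k<N),\qquad B_N=A_N.\tag{4.7}$$

*Then, for every $N\ge1$, SWFB satisfies*

$$F(x_N)-F_*\le\frac{4LR^2}{N(3N+1)}.$$

*Proof.* We have $a_k=(3k-1)/4$. For $k<N$,

$$b_k=\frac{3k}4,\qquad D_k=\frac k4,\qquad\frac{D_k^2}{A_k}<\frac16,\qquad H_k=\frac{k(3k-1)}{16}.$$

Therefore

$$\Theta_k\le\frac16+\Big(\frac34-\frac3{4(k+1)}\Big)+\Big(\frac1{12}+\frac1{12(3k-1)}\Big)\le1.$$

At the last step, $b_N=N/2$, $D_N=0$, and $H_N=A_N/2$. Hence $\Theta_N\le\frac16+\frac{2N}{3N+1}<1$, and Lemma 4.1 applies. ∎

A positive $\rho_k$ moves $y_k$ toward $z$. This allows us to make the two points coincide, at the cost of slightly smaller weights.

**Theorem 4.3.** *Let $\tau=1$, and multiply the weights (4.7) by $84/95$. Take $\rho_k=k/(4k-1)$ for $k<N$ and $\rho_N=0$. Then $w_k=y_k$ for every $k$, so that SWFB has the form (1.1), and*

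$$F(x_N)-F_*\le\frac{95\,LR^2}{21\,N(3N+1)}.$$

*Proof.* By (4.6), $w_k$ is the weighted average of $\xi$ and $z$ with weights $A_{k-1}$ and $a_k+D_k$. For $y_k$ the weights are $(1-\rho_k)A_{k-1}$ and $a_k$. Our choice satisfies $1-\rho_k=a_k/(a_k+D_k)$, so the two points agree.

The quantity $\Theta_k$ is homogeneous of degree one in the weights. It therefore suffices to show that $H_k>0$ and $\Theta_k\le95/84$ for the unscaled weights (4.7). The case $k=N$ was treated above. For $k<N$, the inequalities

$$\frac{k-1}{4k-1}\le\frac14,\qquad\frac{k(3k-2)}{4k-1}\le\frac{3k-1}4$$

give $\rho_kD_{k-1}\le k/16$ and $\rho_k^2A_{k-1}\le k(3k-1)/128$. Hence $H_k\ge7k(3k-1)/128$, and the last numerator in (4.3) is at most $(3k/16)^2$. Thus

$$\Theta_k\le\frac16+\Big(\frac34-\frac3{4(k+1)}\Big)+\Big(\frac3{14}+\frac3{14(3k-1)}\Big)\le\frac{95}{84}.\qquad∎$$

*Remark 4.1.* Neither method uses $R$, and only the last iteration depends on $N$. The bounds of Theorems 4.2 and 4.3 are smaller than (1.2) for $N\ge4$ and $N\ge6$, respectively.

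We can now combine the lower and upper bounds into the main result.

**Theorem 4.4.** *For the deterministic methods of section 2.2 and every $\tau\in(0,2]$,*

$$\lim_{N\to\infty}N^2\mathcal E_2(N,\tau)=\frac4{\tau(4-\tau)}.$$

*Moreover,*

$$\frac{64}{45}\le\liminf_{N\to\infty}N^2\mathcal E_1(N,1)\le\limsup_{N\to\infty}N^2\mathcal E_1(N,1)\le\frac{95}{63}.$$

*Proof.* The second assertion follows from Theorems 3.3 and 4.3. For the first, Theorem 3.2 gives the lower bound. Since $\mathcal E_2$ is nonincreasing in $\tau$, it suffices to prove the upper bound for $\tau<2$.

Fix $0<c<\tau(4-\tau)/2$, put $\mu=1/(4-\tau)<1/2$, and take all $\rho_k=0$. Consider the weights

$$\bar B_j=\frac{cj^2}4,\qquad\bar D_j=\frac{c\mu j}2,\qquad\bar A_j=\bar B_j-\bar D_j.$$

As $j\to\infty$, they satisfy $H_j/\bar B_j\to1-\tau/2>0$, $\bar D_j^2/\bar A_j\to c\mu^2$, and

$$\Theta_j\to c\Big[\mu^2+\frac1{2\tau}+\frac{(1/2-\mu)^2}{1-\tau/2}\Big]=\frac{2c}{\tau(4-\tau)}<1.$$

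Hence there is $j_0\ge1$ such that for all $j>j_0$ they satisfy (4.1), $H_j>0$, (4.3), and $\bar A_j>\bar B_{j-1}$. For large $N$ we use three phases.

1. Choose an integer $k_0$ with $b:=\bar B_{j_0}/k_0\le\tau(2-\tau)$, and set $A_k=B_k=kb$ for $k\le k_0$. Here $\Theta_k=b/(k\tau(2-\tau))\le1$.
2. For $k_0<k<N$, use $\bar A_j,\bar B_j$ with $j=j_0+k-k_0$. At the first of these steps, $a_k=\bar A_j-\bar B_{j-1}>0$, and the only change in (4.3) is that its first term vanishes.
3. Set $A_N=B_N=B_{N-1}$. Then $a_N=D_{N-1}>0$, $b_N=D_N=0$, and $\Theta_N=D_{N-1}^2/A_{N-1}<1$.

In the first and third phases, $H_k=(1-\tau/2)A_k>0$. Thus Lemma 4.1 applies with $A_N\sim cN^2/4$, and $\limsup N^2\mathcal E_2(N,\tau)\le2/c$. Let $c\uparrow\tau(4-\tau)/2$. ∎

At $\tau=2$ the constant is 1. Stepsizes of at most $2/L$ therefore suffice to match OptISTA to leading order, while no smaller limit does.

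## 5. An example: The limits of the prox-gradient inequality

Section 4 treats $f$ and $g$ separately. In contrast, the proof in [1] uses only the following property of the map $T=p_L$ [1, Lemma 2.3], written here for $L=1$:

$$F(x)-F(Ty)\ge\tfrac12\|y-Ty\|^2+\langle y-Ty,x-y\rangle\quad\text{for all }x,y.\tag{5.1}$$

From it, that proof derives the bound $R^2/(2t_N^2)$, where $t_0=0$ and $t_k>0$ solves $t_k^2-t_k=t_{k-1}^2$. The following example shows that this bound is exactly the best that (5.1) can give for methods that stay in the span of their steps.

**Proposition 5.1.** *For every $N\ge1$ and $\varepsilon>0$ there exist a convex function $F$ on $\mathbb R^{N+1}$, a minimizer $x^*\ne0$, and a map $T$ satisfying (5.1) with the following property. If $y_k\in\operatorname{span}\{y_j-Ty_j:j<k\}$ for $k=1,\dots,N+1$, then*

$$F(y_{N+1})-F_*\ge(1-\varepsilon)\frac{\|x^*\|^2}{2t_N^2}.$$

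*Proof.* Let $v_1=1$. For $k\le N$, put $\gamma_k=\sqrt{v_k/t_k}$ and $v_{k+1}=v_k-\gamma_k^2/2>0$. With a parameter $\gamma_{N+1}>0$ and the standard basis $e_k$, define

$$F(x)=\max\Big\{0,\ \max_{k\le N+1}\big(v_k+\gamma_k\langle e_k,x\rangle\big)\Big\},\qquad Ty=2\operatorname{prox}_{F/2}(y)-y.$$

Let $u=\operatorname{prox}_{F/2}(y)$ and $G=y-Ty\in\partial F(u)$. The entries of $G$ are nonnegative, $Ty=u-G/2$, and $F$ is nondecreasing in each coordinate. Hence

$$F(Ty)\le F(u)\le F(x)-\langle G,x-y\rangle-\tfrac12\|G\|^2,$$

which is (5.1).

Let $V_k=\operatorname{span}\{e_1,\dots,e_k\}$, and take $y\in V_{k-1}$ with $k\le N$. Compute the proximal point using only the zero piece and the first $k$ pieces of $F$. This point lies in $V_k$, and the $k$th piece has value at least $v_k-\gamma_k^2/2=v_{k+1}$ there. No omitted piece is larger, so Lemma 2.1 gives $Ty\in V_k$. By induction, $y_{N+1}\in V_N$, and therefore $F(y_{N+1})\ge v_{N+1}$.

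The point $x^*=-\sum_k(v_k/\gamma_k)e_k$ is a minimizer, with $F_*=0$. For $k\le N$,

$$v_k^2/\gamma_k^2=t_kv_k=2t_k^2v_{k+1}-2t_{k-1}^2v_k.$$

Summing gives $\|x^*\|^2=2t_N^2v_{N+1}+v_{N+1}^2/\gamma_{N+1}^2$. It remains to take $\gamma_{N+1}$ large. ∎

The relaxed design problem of Kim and Fessler uses only instances of (5.1), and FISTA attains the value $R^2/(2t_N^2)$ in it. Applying Proposition 5.1 with $y_{N+1}=Ty_N$ shows that FISTA is a global solution, as conjectured in [8, section 3.4]. Related optimality results for smooth problems, relative to prescribed lists of inequalities, appear in [14].

The exact one-point constant, which Theorem 4.4 places between $64/45$ and $95/63$, remains open.
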